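# SAMPLING DESIGN FOR COMPARATIVE DATA WHEN THE TEMPO OF EVOLUTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

The choice of sampling units for estimating an ancestral state is studied when the units are contemporaneous tips of a known tree, and the rate of trait evolution is an unknown function of time, common to all lineages. A design is judged by its effective sample size, relative to that of the best $k$ tips for the true rate. We determine the minimax loss of designs with $m$ tips, in the worst case over trees, up to universal constants for all $k$ and $m$. When $m=k$ the loss is of order $k^{1/3}$, and two layers of stratification attain this order. To keep the loss below a fixed factor greater than 1 on every tree, however large, $k^{(1/4+o(1))\log k/\log\log k}$ tips are necessary and sufficient. In contrast, on every such tree some set of $k$ tips loses at most a factor 6 under all Brownian, Ornstein–Uhlenbeck and early burst models at once. These losses concern the choice of tips and do not include the cost of estimating the rate afterward.

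**1. Introduction.** Phylogenies often contain many more species than can be measured, and related species carry overlapping information [Felsenstein (1985)]. Ané (2008) quantified this overlap by an effective sample size for the ancestral state under Brownian motion (BM). She proposed to select, before any trait is measured, the $k$ tips that maximize it, and she searched for them by stepwise addition and deletion.

The selected tips depend on the model as well as on the tree. Common alternatives to BM include the Ornstein–Uhlenbeck (OU) process [Hansen (1997)], accelerating or decelerating rates [Pagel (1999), Blomberg, Garland and Ives (2003)] and rates driven by past climate [Clavel and Morlon (2017)]. Choosing among them requires the very data that the design is meant to collect. This paper asks how much is lost by choosing the tips first, and how many extra tips make up for the loss.

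Later work on this effective sample size has mostly taken the sample as given. It includes bounds under the OU model [Ho and Ané (2013)], conditions for consistency [Ho and Dinh (2022)] and comparisons between definitions and models [Bartoszek (2016)]. Species selection has been studied for one criterion at a time. Greedy selection maximizes phylogenetic diversity, the total length of the sampled subtree [Steel (2005), Pardi and Goldman (2005)]. That criterion need not maximize statistical power [McAuliffe, Jordan and Pachter (2005)], and stepwise heuristics have been developed for reconstructing discrete characters [Li, Ma and Zhang (2010)]. Several other diversity criteria can be optimized in polynomial time on ultrametric spaces [Arenas et al. (2024), Emmerich, Pereverdieva and Deutz (2026b)]. Our criterion is an instance of maximin efficiency [Müller (1995), Dette (1997)]. We know of no earlier bounds on it for sampling from a tree.

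*The model.* Consider a rooted tree whose $n$ tips are all at distance 1 from the root. Let $t_{ij}$ be the time at which tips $i$ and $j$ separate, with $t_{ii}=1$ and $t_{ij}<1$ for $i\ne j$. A *clock* is a nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It gives the fraction of the trait variance accumulated by each time. The tip values $\mathbf Y$ satisfy

$$\mathbb E\mathbf Y=\mu\mathbf 1,\qquad \operatorname{var}(\mathbf Y)=\sigma^2\mathbf V^g,\qquad V^g_{ij}=g(t_{ij}).$$

Normality is not needed. The exponential clocks

$$g_\alpha(t)=\frac{e^{\alpha t}-1}{e^\alpha-1},\qquad g_0(t)=t,$$

give BM when $\alpha=0$ and an early burst when $\alpha<0$. When $\alpha>0$ they give the OU process with selection strength $\alpha/2$, started at its optimum. Pagel's transformations correspond to $g(t)=t^\delta$, and to $g(t)=\lambda t$ for $t<1$.

*Designs and their loss.* A design is a nonempty set $S$ of tips. The best linear unbiased estimator of $\mu$ from $S$ has variance $\sigma^2v_g(S)$, where

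$$v_g(S)=\min\{w^t\mathbf V^gw:\ \mathbf 1^tw=1,\ w_i=0\text{ for }i\notin S\}.$$

The effective sample size is $n_e=1/v_g(S)$. It equals $\mathbf 1^t(\mathbf V^g_S)^{-1}\mathbf 1$ when the submatrix $\mathbf V^g_S$ is invertible. Write $v_g^*(k)=\min_{|A|\le k}v_g(A)$, so that $v_g^*(\infty)$ corresponds to measuring every tip. Define

$$\rho_k(S)=\sup_g\frac{v_g(S)}{v_g^*(k)},\qquad \rho(k,m)=\sup_{\text{trees}}\ \min_{|S|\le m}\rho_k(S).$$

Thus $\rho(k,m)$ compares an investigator who picks $m$ tips knowing only the tree with one who picks $k$ tips knowing the clock too. Both use the true clock to analyze their data. Trees with at most $k$ tips show that $\rho(k,m)\ge1$.

*Organization.* Section 2 presents the results and an example. Section 3 treats a known clock, and Section 4 treats ordered families of clocks. The main theorem, which gives the order of $\rho(k,m)$, is proved in Section 5. Its consequences for sample size are derived in Section 6, and its scope is discussed in Section 7.

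**2. Illustration of the main results.** Let $k=q^2$ with $q\ge2$. Take a root with $q$ daughters, each of which is the center of a star with $k$ tips. The first star starts at time $1/2-\eta$ and the others at time $1/2$. A star starting at time $t$, from which $h$ tips are taken, contributes $h/(1+(h-1)g(t))$ to $n_e$.

Under BM this contribution is strictly concave in $h$. For small $\eta$ the optimal design therefore takes $q$ tips from each star. If instead $g(1/2-\eta)=0$ and $g(1/2)=1$, this balanced design has $n_e=2q-1$, while $k$ tips from the first star give $n_e=q^2$.

One might prefer to keep the $k$ oldest lineages, which maximizes phylogenetic diversity. This rule takes $k-q+1$ tips from the first star and one from each of the others. If $g(1/2-\eta)=g(1/2)=1/q$, it gives $n_e\le2q-1$, while the balanced design gives $n_e\ge q^2/2$. Both natural designs thus lose a factor of at least $\sqrt k/4$.

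A better guarantee is possible. For $k=q^3$, cut the tree into its $q^2$ oldest clades, cut each of these into its own $q$ oldest clades, and take one tip from each piece. On every tree, the loss of this design is at most $(1+2k^{1/6})^2$. The order $k^{1/3}$ cannot be improved, even if the trait is known to be the sum of an early burst component and an independent OU component (Corollary 9). If the clock is a single exponential one, however, a loss of at most 6 can be guaranteed (Theorem 4).

Larger budgets are best spent on more layers. With $k^2$ tips the minimax loss is of order $k^{1/5}$, and with $k^3$ tips it is of order $k^{1/7}$. No polynomial budget makes it bounded, although a budget depending on $k$ alone does (Corollary 10).

**3. Design under a known clock.** Resolve each multifurcation into binary splits separated by branches of length zero. List the splits in chronological order, with ancestors first in case of ties. Call their times $\tau_1\le\dots\le\tau_{n-1}$, and set $\tau_0=0$ and $\tau_n=1$.

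Let $\mathcal P_r$ be the partition of the tips into $r$ blocks produced by the first $r-1$ splits. A *clade* is a block of some $\mathcal P_r$. For a vector $w$ indexed by tips, put $w(D)=\sum_{i\in D}w_i$ and define the seminorms

$$\|w\|_r=\Big(\sum_{D\in\mathcal P_r}w(D)^2\Big)^{1/2},\qquad r=1,\dots,n.$$

LEMMA 1. *The numbers $\gamma_r=g(\tau_r)-g(\tau_{r-1})$ are nonnegative and sum to 1, and*

$$w^t\mathbf V^gw=\sum_{r=1}^n\gamma_r\|w\|_r^2.\tag{1}$$

*The minimum defining $v_g(S)$ is attained at a probability vector, and it is a continuous function of $(\gamma_1,\dots,\gamma_n)$.*

PROOF. Two tips separated by the $r$th split share a block in exactly $\mathcal P_1,\dots,\mathcal P_r$, and $\gamma_1+\dots+\gamma_r=g(\tau_r)$. This gives (1).

Given $w$ with total 1, define a probability vector $p$ from the root down. When a clade $D$ splits into $D_1$ and $D_2$, divide $p(D)$ in proportion to the positive parts $w(D_1)^+$ and $w(D_2)^+$. Since $w(D)^+\le w(D_1)^++w(D_2)^+$, induction gives $0\le p(D)\le w(D)^+$ for all clades. In particular, there is nothing to divide when both positive parts vanish. So $p$ vanishes wherever $w$ does, and $\|p\|_r\le\|w\|_r$ for all $r$. The minimum can thus be taken over a compact simplex, which also proves continuity. □

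It follows that $\rho_k(S)$ is unchanged if clocks are required to be smooth and strictly increasing.

PROPOSITION 2. *For every tree, clock and $k\ge1$,*

$$\max\{v_g^*(\infty),1/k\}\le v_g^*(k)\le v_g^*(\infty)+1/k.$$

PROOF. A probability vector on at most $k$ tips has $\|w\|_r^2\ge1/k$ for all $r$, and the lower bound follows. The upper bound is Maurey's sampling argument [Pisier (1981)]. Draw $k$ tips independently from an optimal probability vector $w$ for the full tree. Their empirical distribution $\hat w$ satisfies $\mathbb E\,\hat w^t\mathbf V^g\hat w=(1-1/k)\,w^t\mathbf V^gw+1/k$. □

Ané (2008) observed that forward and backward searches gave the same values on her two trees. This always happens, because both searches are exact. The benchmark $v_g^*(k)$ is therefore easy to attain when $g$ is known.

PROPOSITION 3. *Assume $g(t)<1$ for $t<1$. Start from no tips and add one at a time, or start from all tips and remove one at a time, always making $n_e$ as large as possible. However ties are broken, every set visited is optimal for its size.*

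The proof is in Appendix A. The result is not used below.

**4. Ordered families of clocks.** Call a family of clocks *ordered* if any two of its members satisfy $g\le g'$ or $g'\le g$ pointwise. The family $\{g_\alpha:\alpha\in\mathbb R\}$ is ordered, since $g_\alpha$ is the distribution function of the density proportional to $e^{\alpha t}$. Each of Pagel's two families is ordered as well.

THEOREM 4. *For every tree, every $k\ge1$ and every ordered family $\mathcal G$, some design $S$ with $|S|\le k$ satisfies $v_g(S)\le6v_g^*(k)$ for all $g\in\mathcal G$.*

PROOF. For $j\ge1$ let $\mathcal G_j=\{g\in\mathcal G:v_g^*(\infty)\le2^j/k\}$. Suppose that $2^j\le k$ and that $\mathcal G_j$ is nonempty, and let the clock $\bar g$ be its pointwise supremum. Because the family is ordered, a sequence in $\mathcal G_j$ converges to $\bar g$ at all the times $\tau_r$. Hence $v_{\bar g}^*(\infty)\le2^j/k$ by Lemma 1.

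Proposition 2 now gives a set $S_j$ of at most $\lfloor k/2^j\rfloor$ tips with $v_{\bar g}(S_j)\le3\cdot2^j/k$. The same bound holds for $v_g(S_j)$ when $g\in\mathcal G_j$, because $\mathbf V^g\le\mathbf V^{\bar g}$ entrywise and optimal weights can be taken nonnegative.

Let $S$ consist of these sets $S_j$ and one arbitrary tip, so that $|S|\le k$. Given $g\in\mathcal G$, take the smallest $j\ge1$ with $g\in\mathcal G_j$. Proposition 2 gives $v_g^*(k)\ge2^{j-1}/k$. If $2^j\le k$, then $v_g(S)\le3\cdot2^j/k$. Otherwise $v_g(S)\le1<2^j/k$. □

**5. Design under an unknown clock.** For integers $k,m,J\ge1$, define

$$X_J=\Big(\frac{k^J}{m}\Big)^{2/(J(J+1))},\qquad \Phi(k,m)=\max\Big\{1,\ \max_{J\ge1}\frac{X_J}{J^2}\Big\}.$$

The inner maximum is attained because $X_J\to1$ as $J\to\infty$.

THEOREM 5. *For all integers $k,m\ge1$,*

$$\tfrac17\,\Phi(k,m)\le\rho(k,m)\le152\,\Phi(k,m).$$

*The upper bound is achieved by a design that uses only the topology and the chronological order of the splits.*

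In both halves of the proof, $J$ counts layers.

5.1. *Layered designs.* The restrictions of $\mathcal P_1,\dots,\mathcal P_n$ to a clade $D$ form a chain of partitions, gaining at most one block at each step. For $h\le|D|$, the blocks of the restriction with $h$ blocks are called the $h$ *oldest subclades* of $D$.

The *layered design* in $D$ with integer widths $K_1,\dots,K_J\ge1$ is defined recursively.

- If $J=0$, take any one tip of $D$.
- If $J\ge1$ and $|D|\le K_1$, take all of $D$.
- Otherwise, take the layered design with widths $K_2,\dots,K_J$ in each of the $K_1$ oldest subclades of $D$.

This design has at most $K_1\cdots K_J$ tips.

Fix $\varepsilon>0$. For $a\in[0,1]$ put $b_0(a)=1$ and, for $j\ge1$,

$$b_j(a)=\max\Big\{x_1\cdots x_j:\ x_i\in[0,1],\ \varepsilon\sum_i x_i\le a\Big\}=\min\Big\{1,\frac a{\varepsilon j}\Big\}^j.$$

With the convention $K_{J+1}=1$, let

$$\Delta(a)=\max_{0\le j\le J}b_j(a)K_{j+1}^{-1/2}.$$

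The next lemma moves any weighting of the tips onto the layered design, with control of all the seminorms at once.

LEMMA 6. *Let $S$ be the layered design in $D$ with widths $K_1,\dots,K_J$. For every probability vector $w$ on $D$ and every $a\in[0,1]$, there is a probability vector $w'$ on $S$ such that*

$$a\|w'\|_r\le(1+\varepsilon)\|w\|_r+a\Delta(a)\qquad\text{for all }r.$$

The idea is a dichotomy. If $w$ is concentrated on a few subclades, its seminorms at early levels are already large, so much of its mass can be spread evenly at little cost. If $w$ is dispersed, the errors made inside the subclades average out. The parameter $a$ records the fraction of the mass that has not yet been spread.

PROOF OF LEMMA 6. We use induction on $J$ and may assume $a>0$. If $J=0$, then $\|w'\|_r=1=\Delta(a)$. If $J\ge1$ and $|D|\le K_1$, take $w'=w$.

Otherwise let $D_1,\dots,D_{K_1}$ be the oldest subclades. Write $w=\sum p_iw^{(i)}$, where $p_i=w(D_i)$ and $w^{(i)}$ is a probability vector on $D_i$. Set

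$$x=\Big(\sum_i p_i^2\Big)^{1/2},\qquad a'=(a-\varepsilon x)^+.$$

Let $\Delta'$ be the function associated with the widths $K_2,\dots,K_J$. By induction there are probability vectors $z^{(i)}$ on $S\cap D_i$ with

$$a'\|z^{(i)}\|_r\le(1+\varepsilon)\|w^{(i)}\|_r+a'\Delta'(a')\qquad\text{for all }r.\tag{2}$$

Define probability vectors $u$, $z$ and $w'$ on $S$ by

$$u=\frac1{K_1}\sum_i z^{(i)},\qquad z=\sum_i p_iz^{(i)},\qquad aw'=(a-a')u+a'z.$$

The restriction of $\mathcal P_r$ to $D$ is either coarser or finer than $\{D_1,\dots,D_{K_1}\}$.

Suppose that it is coarser or equal. The vectors $z$ and $w$ give the same mass to each $D_i$, so $\|z\|_r=\|w\|_r\ge x$. Since $\|u\|_r\le1$ and $a-a'\le\varepsilon x$,

$$a\|w'\|_r\le\varepsilon x+\|w\|_r\le(1+\varepsilon)\|w\|_r.$$

Suppose that it is finer. Squared seminorms then add over the $D_i$. Hence $\|u\|_r\le K_1^{-1/2}\le\Delta(a)$. By (2) and Minkowski's inequality,

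$$a'\|z\|_r=\Big(\sum_i p_i^2\,a'^2\|z^{(i)}\|_r^2\Big)^{1/2}\le(1+\varepsilon)\|w\|_r+a'x\Delta'(a').$$

If $a'>0$, then $a=a'+\varepsilon x$, and the definition of $b_j$ as a maximum gives $xb_j(a')\le b_{j+1}(a)$. Therefore $a'x\Delta'(a')\le a'\Delta(a)$, and this also holds if $a'=0$. We conclude that

$$a\|w'\|_r\le(a-a')\Delta(a)+(1+\varepsilon)\|w\|_r+a'\Delta(a),$$

as required. □

PROPOSITION 7. *Let $k\ge1$ and $\varepsilon>0$. For $j\ge1$ put*

$$y_j=\frac{k}{\varepsilon^2\max\{1,\varepsilon(j-1)\}^{2(j-1)}},$$

*and let $J$ be the number of indices $j$ with $y_j>1$. On every tree, the layered design $S$ with widths $\lceil y_1\rceil,\dots,\lceil y_J\rceil$ satisfies $\rho_k(S)\le(1+2\varepsilon)^2$.*

PROOF. Consider first any layered design $S$ in the whole tree. Given $g$, apply Lemma 6 with $a=1$ to an optimal probability vector for the full tree. By (1) and Minkowski's inequality,

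$$\sqrt{v_g(S)}\le(1+\varepsilon)\sqrt{v_g^*(\infty)}+\Delta(1).$$

The lower bound in Proposition 2 then yields

$$\sqrt{\rho_k(S)}\le1+\varepsilon+\sqrt k\,\Delta(1).\tag{3}$$

The sequence $y_j$ is nonincreasing and tends to 0. The stated widths therefore satisfy $K_j\ge y_j$ for all $j\le J+1$. As $y_{j+1}=kb_j(1)^2/\varepsilon^2$, we get $\Delta(1)\le\varepsilon/\sqrt k$. □

5.2. *Trees on which every design loses.* In the following trees, the groups of lineages that appear first are the last to diversify. A clock with one early and one late episode of change can then single out one group. The later groups are still a single lineage during the first episode, and the earlier groups have too few lineages during the second. This device is repeated inside each group.

PROPOSITION 8. *Let $J\ge1$ and $B\ge2$ be integers with*

$$B^J\le k,\qquad m(2B)^{J(J+1)/2}\le k^J.$$

*There is a tree on which every design $S$ with $|S|\le m$ satisfies*

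$$\rho_k(S)\ge\frac B{(2J-1)(J+1)}.$$

PROOF. Put $M_j=\lfloor k/B^{j+1}\rfloor\ge1$ for $1\le j<J$, and $N=\lfloor k/B^{J-1}\rfloor$.

*The tree.* A lineage is *developed at stage $j$* over a time interval $W$ as follows. If $j=J$, it splits into $N$ lineages at the midpoint of $W$, and these continue to time 1. If $j<J$, divide $W$ into $2M_j$ equal intervals, named in chronological order

$$I_1,\dots,I_{M_j},\ I'_{M_j},\dots,I'_1.$$

The lineage, called a *spine*, gives off a group of $B$ new lineages at the midpoint of each $I_i$, and it ends when it gives off the last group. Each lineage of group $i$ is then developed at stage $j+1$ over $I'_i$. The tree is obtained by developing one lineage at stage 1 over $[0,1]$, with no other splits.

*A neglected set of tips.* The *type* of a tip is the sequence of group indices of its ancestors at stages $1,\dots,J-1$. Each type contains $B^{J-1}N$ tips, a number between $k/2$ and $k$. The number of types is

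$$\prod_{j<J}M_j\ge\frac{k^{J-1}}{2^{J-1}B^{J(J+1)/2-1}}\ge\frac{mB}k.$$

Given $S$, we may therefore fix a type $(i_1,\dots,i_{J-1})$ whose set of tips $A$ satisfies $|S\cap A|\le k/B$.

*The clock.* Let $W_j$ be the interval over which the ancestors of $A$ are developed at stage $j$. Thus $W_1=[0,1]$, and $W_{j+1}$ is the subinterval $I'_{i_j}$ of $W_j$. For $j<J$, let $s_j$ lie three quarters of the way through the subinterval $I_{i_j}$ of $W_j$. Let $s_J$ lie three quarters of the way through $W_J$. Set

$$c_j=B^{j-1}\ \ (j<J),\qquad c_J=k/B,\qquad Z=\sum_{j=1}^Jc_j,\qquad g(t)=\frac1Z\sum_{j=1}^Jc_j1\{t>s_j\}.$$

Let $Q_j(w)$ be the sum, over lineages alive at time $s_j$, of the squared total weight of their descendants. Then $Z\,w^t\mathbf V^gw=\sum_j c_jQ_j(w)$.

*The variance from $A$.* The uniform vector on $A$ has $Q_j=B^{-j}$ for $j<J$, and $Q_J=1/|A|\le2/k$. Hence

$$Zv_g^*(k)\le Zv_g(A)\le\frac{J-1}B+\frac2B=\frac{J+1}B.\tag{4}$$

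*The variance from $S$.* Consider the tips whose type first differs from that of $A$ at coordinate $j$. Divide them into $L_j$, where that coordinate exceeds $i_j$, and $E_j$, where it is smaller. Let $w$ be any probability vector on $S$.

At time $s_j$, all ancestors of $L_j$ lie on $B^{j-1}$ spines. By the Cauchy–Schwarz inequality,

$$c_jQ_j(w)\ge w(L_j)^2\qquad(j<J).$$

The time $s_J$ belongs to $W_{j+1}$, which precedes the subintervals $I'_i$ of $W_j$ with $i<i_j$. At that time the groups leading to $E_j$ have not been developed, so $E_j$ has at most $B^jM_j\le k/B$ ancestors. The set $F=(S\cap A)\cup E_1\cup\dots\cup E_{J-1}$ thus has at most $Jk/B$ ancestors at time $s_J$, and

$$c_JQ_J(w)\ge w(F)^2/J.$$

Since $\sum_{j<J}w(L_j)+w(F)=1$, another application of the Cauchy–Schwarz inequality gives

$$\sum_{j=1}^Jc_jQ_j(w)\ge\sum_{j<J}w(L_j)^2+\frac{w(F)^2}J\ge\frac1{2J-1}.$$

By Lemma 1, $Zv_g(S)\ge1/(2J-1)$. Comparison with (4) completes the proof. □

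The tree can be made binary by resolving each multifurcation within a short interval that avoids all possible times $s_j$.

5.3. *Matching the bounds.*

PROOF OF THEOREM 5. Write $\Phi=\Phi(k,m)$. For the upper bound, use Proposition 7 with $\varepsilon^2=32\Phi$. The loss is at most $(1+2\sqrt{32})^2\Phi\le152\Phi$. It remains to check that $|S|\le m$, which is clear if $J=0$.

For $J\ge1$, the convexity of $x\log x$ gives, with $0^0=1$,

$$(j-1)^{j-1}\ge(j/2)^j,\qquad\prod_{j=1}^Jj^{2j}\ge(J/2)^{J(J+1)}.$$

Since $\varepsilon\ge1$, the first inequality implies $y_j\le k(2/(\varepsilon j))^{2j}$. Also $\lceil y_j\rceil\le2y_j$ for $j\le J$. Therefore

$$|S|\le2^Jk^J\Big(\frac4{\varepsilon J}\Big)^{J(J+1)}\le k^J\Big(\frac{32}{\varepsilon^2J^2}\Big)^{J(J+1)/2}\le k^JX_J^{-J(J+1)/2}=m.$$

For the lower bound, let $J$ now maximize $X_J/J^2$. As $\rho(k,m)\ge1$, it suffices to prove $\rho(k,m)\ge X_J/(7J^2)$, and we may assume $X_J\ge4$.

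We claim that $X_J^J\le k$. For $J=1$ this says $k/m\le k$. For $J\ge2$, maximality gives $X_{J-1}\le X_J$, so

$$X_J^{J(J+1)/2}=kX_{J-1}^{J(J-1)/2}\le kX_J^{J(J-1)/2},$$

which proves the claim. The integer $B=\lfloor X_J/2\rfloor$ therefore satisfies the assumptions of Proposition 8, and $B\ge X_J/3$. Since $(2J-1)(J+1)\le9J^2/4$, we obtain $\rho(k,m)\ge4X_J/(27J^2)\ge X_J/(7J^2)$. □

**6. Sample size requirements.** We first consider budgets that are polynomial in $k$.

COROLLARY 9. (a) *For each fixed integer $d\ge1$, $\rho(k,k^d)$ is of exact order $k^{1/(2d+1)}$ as $k\to\infty$.*

(b) *With equal budgets, $k^{1/3}/28\le\rho(k,k)\le(4+o(1))k^{1/3}$. The upper bound holds for the layered design with widths $q^2,q$, where $q=\lfloor k^{1/3}\rfloor$.*

(c) *The lower bound in* (b) *remains true if clocks are restricted to the family $\lambda g_{-\alpha}+(1-\lambda)g_\beta$, with $\alpha,\beta>0$ and $0<\lambda<1$.*

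PROOF. When $m=k^d$, the exponent of $k$ in $X_J$ is

$$\frac{2(J-d)}{J(J+1)}=\frac1{2d+1}\Big(1-\frac{(J-2d)(J-2d-1)}{J(J+1)}\Big).$$

This is at most $1/(2d+1)$ for every integer $J\ge1$, with equality at $J=2d$. Hence

$$\frac{k^{1/(2d+1)}}{4d^2}\le\Phi(k,k^d)\le k^{1/(2d+1)}.$$

Theorem 5 gives (a) and the lower bound in (b). For the widths $q^2,q$ and $\varepsilon=\sqrt q$ we have $\Delta(1)=1/q$. Then (3) gives $\rho_k(S)\le(1+\sqrt q+\sqrt k/q)^2$, which proves the upper bound. Part (c) is proved in Appendix B. □

Part (c) and Theorem 4 show that the minimax loss changes from bounded to order $k^{1/3}$ as soon as two exponential clocks may be mixed.

COROLLARY 10. *Fix $\rho_0>1$, and let $m(k)$ be the smallest $m$ with $\rho(k,m)\le\rho_0$. Then $m(k)$ is finite and, as $k\to\infty$,*

$$\log m(k)\sim\frac{(\log k)^2}{4\log\log k}.$$

The leading term is the same whether one tolerates a loss of one percent or a loss of a factor 100.

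PROOF. Use Proposition 7 with $(1+2\varepsilon)^2=\rho_0$, and put $\ell=\log k$. The number of layers $J$ is the smallest $j\ge0$ such that $2j\log\max\{1,\varepsilon j\}\ge\log(k/\varepsilon^2)$. Hence $2J\log J\sim\ell$ and $J\sim\ell/(2\log\ell)$. The size of the design gives

$$\log m(k)\le J\log(2k/\varepsilon^2)-\sum_{j<J}2j\log\max\{1,\varepsilon j\}=\big(\tfrac12+o(1)\big)J\ell,$$

because the sum is equivalent to $J^2\log J$.

Conversely, Theorem 5 implies $\Phi(k,m(k))\le7\rho_0$. For the same value of $J$, this gives

$$\log m(k)\ge J\ell-\frac{J(J+1)}2\log(7\rho_0J^2)=\big(\tfrac12+o(1)\big)J\ell.\qquad\square$$

**7. Applications and discussion.** The appropriate design depends on what is known about the tempo of evolution. Stepwise search is exact when the clock is known. For an ordered family, a constant loss is obtained by pooling designs of geometrically decreasing sizes, each suited to one range of the family. For arbitrary clocks, layered designs have the best possible worst-case guarantee up to a constant. Since they use only the order of the splits, their guarantee also survives any dating error that preserves this order.

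*Scope of the bounds.* The lower bounds come from specially constructed trees, which have on the order of $k^{4/3}$ tips when $m=k$. A given phylogeny may allow a much smaller loss. The constants were not optimized, and the bounds say little about very small studies. The upper bounds refer to the best linear estimator under the true clock, and an estimator with a fitted clock may have larger variance.

*Stationary OU model.* If the root value is drawn from the stationary distribution, the correlation matrix has entries $c+(1-c)g_\alpha(t_{ij})$ with $c=e^{-\alpha}$. Each variance $v$ becomes $c+(1-c)v$. Optimal sets are unchanged and our upper bounds on the loss remain valid. In this case $n_e$ is the diversity index of Solow and Polasky (1994). Maximizing that index over $k$-subsets is NP-hard in general metric spaces [Emmerich, Pereverdieva and Deutz (2026a)]. On ultrametric spaces, Proposition 3 shows that greedy selection is exact, and Theorem 4 gives one subset that is within a factor 6 of optimal at every scale.

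*Nested random effects.* Formula (1) also describes an ANOVA model with any number of nested random factors, whose variance components are $\sigma^2\gamma_r$. Theorem 5 thus gives the worst-case cost of not knowing these components when units are chosen from a finite, unbalanced hierarchy to estimate the grand mean.

*Open questions.* Does $k^{-1/3}\rho(k,k)$ converge, and to what limit? What is the loss on a typical birth–death tree? Finally, all designs here are fixed in advance. A pilot sample carries information about the clock, and it would be useful to know how much of the factor $k^{1/3}$ a second round of sampling can recover.

## APPENDIX A: EXACTNESS OF STEPWISE SEARCH

PROOF OF PROPOSITION 3. The argument applies marginal allocation [Fox (1966)] recursively. After time is rescaled by $g$, we have BM on a tree with positive terminal branches. Put $C(A)=\mathbf 1^t\mathbf V_A^{-1}\mathbf 1$, with $C(\varnothing)=0$, and $f(h)=\max_{|A|=h}C(A)$. We prove two properties by induction on the tree.

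(i) The increments of $f$ are nonincreasing.

(ii) Every optimal set remains optimal after adding a suitable tip, unless it is full, and after removing a suitable tip, unless it is empty.

Both are clear for a single edge. Adding a stem of length $t\ge0$ at the root replaces $C$ by $C/(1+tC)$ [Ané (2008), Appendix A]. This map is strictly increasing and concave, so it preserves both properties.

Now join two trees at their roots, so that $C$ is the sum of their two functions. A set is optimal exactly when its two parts are optimal and their sizes maximize $f_1(h_1)+f_2(h_2)$ subject to $h_1+h_2=h$. By (i), the latter condition means that the first $h_1$ increments of $f_1$ and the first $h_2$ increments of $f_2$ form $h$ largest entries of the two lists combined. The increments of $f$ are thus the combined list in nonincreasing order, which proves (i).

A largest unused increment can be found immediately after the used ones in one of the lists. A smallest used increment can be found as the last used entry of one of the lists. Applying (ii) to the corresponding subtree proves (ii) for the joined tree.

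By (ii), a best single addition to an optimal set is optimal, and so is a best single deletion. □

## APPENDIX B: MIXTURES OF TWO EXPONENTIAL CLOCKS

PROOF OF COROLLARY 9(c). The bound is trivial for $k<64$. Otherwise use the tree of Proposition 8 with $J=2$, $m=k$ and $B=\lfloor k^{1/3}/2\rfloor$. Write $M=M_1$. For every design with at most $k$ tips, one of the $M$ step clocks in that proof gives a variance ratio of at least $B/9\ge k^{1/3}/27$.

For small $\eta>0$, change the dates so that group $i$ appears at time $h_i=\eta^{M+1-i}$ and its lineages split at time $1-h_i$. The order of the splits is unchanged. For type $i$, take

$$\alpha=\frac{\sqrt\eta}{h_i},\qquad\beta=\frac1{h_i\sqrt\eta},\qquad\lambda=\frac{c_1}Z.$$

As $\eta\to0$, the value of $g_{-\alpha}$ tends to 0 at the splits occurring up to time $h_i$, and to 1 at all later splits. The value of $g_\beta$ tends to 0 at the splits occurring up to time $1-h_i$, and to 1 at all later splits. The weights $\gamma_r$ of the mixture therefore converge to those of the step clock for type $i$.

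There are finitely many types and sets of tips. By Lemma 1, for small enough $\eta$ every design with at most $k$ tips has a variance ratio of at least $k^{1/3}/28$ under one of these mixtures. □
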